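\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eu}{\mathbb{E}_{\mathrm{u}}}
\newcommand{\Pu}{P_{\mathrm{u}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Veff}{V_n^{\mathrm{eff}}}
\newcommand{\se}{\mathrm{se}_n}
\newcommand{\dist}{\mathrm{dist}_n}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Confidence Intervals After Adaptive Sampling for Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

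\begin{document}
\maketitle

\begin{abstract}
\noindent Digital intervention trials often assign treatments with a reinforcement learning algorithm that learns from all users at once, which makes the users' trajectories dependent. We ask how short a valid confidence interval for a Z-estimand can be after such a trial. Users may be non-Markovian and non-stationary, and length is measured in units of the efficient standard error of the design that was actually run. With $T$ decision times and many users, we prove that the optimal worst-case half-length is $\sqrt{2\log T}+o(1)$ as $T$ grows. This many standard errors suffice after every algorithm whose action probabilities are bounded away from zero. No procedure can manage with fewer after $\epsilon$-greedy or clipped Thompson sampling, even if the analyst knows the algorithm. When the policies converge, at any rate, the optimal half-length is the usual normal quantile. We construct a single interval that is valid in all these cases, attains the first bound, and comes arbitrarily close to the second. Under convergent policies its center is semiparametrically efficient, with variance no larger than the adaptive sandwich variance. The construction rests on an exact form of sample splitting for pooled trials, which allows arbitrary machine learning estimates of the Q-functions.
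\end{abstract}

\section{Introduction}

In a mobile health trial each user receives a long sequence of treatments, often chosen by an online reinforcement learning (RL) algorithm. One user's outcomes are noisy, so the algorithm is commonly fitted to everybody's data. This pooling couples the users' trajectories. When the trial ends, the investigators need confidence intervals that are valid even though the algorithm's model of the users is wrong. Since trials are expensive, they also need these intervals to be as short as possible.

\citet{ZJM} developed Z-estimation for this setting. For policies that are smooth functions of consistently estimated parameters, they proved asymptotic normality with an \emph{adaptive sandwich} variance. They left open the construction of efficient estimators, the use of machine learning, and the treatment of non-smooth policies and vanishing exploration. Two widely used algorithms, $\epsilon$-greedy and Thompson sampling, fall outside their theory, because the policies can remain random however many users are enrolled \citep{ZCTM}. The survey of \citet{Gazi} lists as an open challenge the development of methods that are at once powerful, robust to misspecification, and applicable to a large class of algorithms.

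To judge power one needs a benchmark. Had the deployed policies been fixed in advance, the best $95\%$ interval would extend $1.96$ efficient standard errors on either side of an efficient estimator. We determine what must replace $1.96$ when the policies were learned by pooling.

\subsection{Our Contribution}

As in \citet{ZJM}, the number of users tends to infinity with the number $T$ of decision times fixed. Statements about large $T$ concern the constants obtained in this limit.
\begin{enumerate}
\item \textbf{The Sharp Price of Pooling:}
A half-length of $\sqrt{2\log T}+o(1)$ efficient standard errors is valid after every clipped algorithm (Theorems~\ref{thm:valid} and~\ref{thm:length}). Up to the additive $o(1)$, it cannot be improved by any interval, even one built specifically for $\epsilon$-greedy or for clipped Thompson sampling (Theorem~\ref{thm:price}). In the worst case over environments, these standard algorithms are therefore as hard as any.

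\item \textbf{Efficient Inference Without Assuming Convergence:}
We prove a semiparametric efficiency bound for algorithms whose policies need not converge (Theorem~\ref{thm:bound}). Whenever the policies do converge, our interval comes arbitrarily close to this bound (Theorem~\ref{thm:length}). The analyst does not have to know whether they converge. In the setting of \citet{ZJM} this yields an efficient estimator of their estimand (Section~\ref{sec:compare}).

\item \textbf{Exact Sample Splitting for Pooled Trials:}
After the trial, one can extract an exactly i.i.d.\ subsample that may be treated as if it had been collected beforehand (Lemma~\ref{lem:pilot}). Any regression method may be trained on it. Coverage needs no property of the fit, and efficiency needs only consistency.
\end{enumerate}

\section{Preliminaries}

A trial follows $N$ users for $T$ decision times. A user's record starts at $H_0=X_0$ and grows by $H_t=(H_{t-1},A_t,X_t)$. The action $A_t$ lies in a finite set $\A$. The Euclidean vector $X_t$ holds the reward, any other outcomes, and the next state. An \emph{environment} $P$ consists of the law of $X_0$ and the laws $P(\cdot\mid H_{t-1},A_t)$ of $X_t$. These laws are unrestricted.

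Let $\F_{-1}$ be generated by the algorithm's random seed, and let $\F_t$ be generated by the seed and all records $H_t^{(i)}$. Given $\F_{-1}$, the $X_0^{(i)}$ are i.i.d.\ with the prescribed law. At time $t\ge1$ the algorithm computes and logs $\F_{t-1}$-measurable action probabilities $p_t^{(i)}(\cdot)$. Given $\F_{t-1}$,
\begin{equation}\label{eq:model}
(A_t^{(i)},X_t^{(i)})\sim p_t^{(i)}(a)\,P(dx\mid H_{t-1}^{(i)},a),\quad\text{independently over } i.
\end{equation}
The i.i.d.\ potential outcomes model of \citet{ZJM} has this form. An \emph{algorithm} is a rule for computing these probabilities at each trial size.

We index trials by $n$ and write $N=n+m_n$, where $m_n\to\infty$ and $m_n/n\to0$. Our procedure treats the last $m_n$ users as a \emph{reserve}. This is a choice made in the analysis; the algorithm may pool over all $N$ users.

Write $\Pu$ and $\Eu$ for the law of one record when all actions are uniformly random. The Radon--Nikodym weights
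\[
W_0^{(i)}=1,\qquad W_t^{(i)}=\prod_{t'=1}^t\big\{|\A|\,p_{t'}^{(i)}(A_{t'}^{(i)})\big\}^{-1}
\]
satisfy, when all action probabilities are positive,
\begin{equation}\label{eq:weights}
\E\big[W_t^{(i)}f(H_t^{(i)})\mid\F_{t-1}\big]=W_{t-1}^{(i)}\,\Eu\big[f(H_t)\mid H_{t-1}=H_{t-1}^{(i)}\big].
\end{equation}
We abbreviate $f(H_t^{(i)})$ as $f^{(i)}$. Sums over $i$ run from $1$ to $n$ unless stated otherwise. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1/2)$. Suprema and approximate minimizers are assumed measurable.

\section{Problem Statement}

\subsection{Inference Objective}

Let $\Theta\subset\mathbb{R}^d$ be compact, and let $g(H_T;\theta)\in\mathbb{R}^d$ be a known function. The target is $\vartheta=\ell^\top\theta^*$ for a fixed vector $\ell$, where
\[
G(\theta^*)=0,\qquad G(\theta)\triangleq\Eu\,g(H_T;\theta).
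\]
The uniform policy is only a reference measure. Multiplying an estimating function by $\prod_t|\A|\pi_t(A_t\mid H_{t-1})$ gives its expectation under a policy $\pi$. Policy values, excursion effects from a given policy, and projections onto misspecified models are therefore covered.

\begin{remark}[Estimands Defined by Target Policies]\label{rem:zjm}
In \citet{ZJM}, the policies $\pi_t(\cdot\,;\beta_{t-1})$ have parameters defined by estimating functions $\phi_1,\dots,\phi_{T-1}$, and the estimand is defined by a further function $\psi$. Stack all the parameters in $\theta$ and put
\[
g=\Big\{\prod_{t=1}^T|\A|\,\pi_t(A_t\mid H_{t-1};\beta_{t-1})\Big\}\,(\phi_1,\dots,\phi_{T-1},\psi),
\]
with $\pi_1$ fixed. Then $G$ is their stacked population estimating function, so their estimand is a special case.
\end{remark}

Let $\dot G$ be the derivative of $G$ at the root, and put $\lambda^\top=-\ell^\top\dot G^{-1}$. With $g$ evaluated at the root, define
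\[
v_t=\Eu[g\mid H_t],\qquad q_t=\Eu[g\mid H_{t-1},A_t],\qquad q_0=0,\qquad\Delta_t=\lambda^\top(v_t-q_t).
\]
Since we want coverage to be uniform, we let the environment vary with $n$. Fix $r>2$ and $\kappa\in(0,1]$.

\begin{condition}[Regular Environments]\label{cond:regular}
A sequence of environments $P_n$, with estimating equations $G_n$, roots $\theta_n$ and matrices $\dot G_n$, is \emph{regular} if for some $C$ and all large $n$ the following hold under $P_n$.
\begin{enumerate}
\item[(R1)] $\Eu\sup_\theta\|g(H_T;\theta)\|^r\le C$.
\item[(R2)] $\Eu\sup_{\|\theta'-\theta\|\le h}\|g(H_T;\theta')-g(H_T;\theta)\|^2\le Ch^{2\kappa}$ for all $\theta\in\Theta$ and $h>0$.
\item[(R3)] $\Theta$ contains the ball of radius $1/C$ about $\theta_n$, $\|\dot G_n\|+\|\dot G_n^{-1}\|\le C$, and for all $\theta\in\Theta$,
\begin{gather*}
\|\theta-\theta_n\|\le C\big(\|G_n(\theta)\|+n^{-1/2}\big),\\
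\|G_n(\theta)-\dot G_n(\theta-\theta_n)\|\le C\big(\|\theta-\theta_n\|+n^{-1/2}\big)^{1+\kappa}.
\end{gather*}
\item[(R4)] $\sum_{t=0}^T\Eu\Delta_t^2\ge1/C$.
\end{enumerate}
We write $\vartheta_n=\ell^\top\theta_n$. A single $P$ is regular if the constant sequence $(P,\theta^*,\dot G)$ is.
\end{condition}

None of these requirements involves the algorithm. Lipschitz estimating functions have $\kappa=1$ in (R2), and those containing indicators typically have $\kappa=1/2$. The slack $n^{-1/2}$ in (R3) ensures that the usual local perturbations of a regular environment are regular.

\subsection{Policies Formed by the Algorithm}

Coverage requires only the following condition on the algorithm.

\begin{condition}[Exploration]\label{cond:explore}
For a known $\epsilon_n>0$, all $p_t^{(i)}(a)\ge\epsilon_n$. The quantity $\delta=(|\A|\epsilon_n)^T$ satisfies $1/\delta=O(n^\gamma)$ for some $\gamma<\min\{\kappa/(1+\kappa),\,(r-2)/(2r-2)\}$.
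\end{condition}

Thus $|\A|^{-T}\le W_t^{(i)}\le1/\delta$. We call the algorithm \emph{clipped} if $\epsilon_n$ is a constant $\epsilon$. Our statements about length concern clipped algorithms. For these, a \emph{policy} means a nonrandom collection $\pi=\{\pi_t(a\mid H_{t-1})\}$ of action probabilities that are at least $\epsilon$. Put
\[
\dist(\pi)=\frac1n\sum_i\sum_{t=1}^T\sum_{a\in\A}\big|p_t^{(i)}(a)-\pi_t(a\mid H_{t-1}^{(i)})\big|.
\]

\begin{definition}[Convergent and Precompact Algorithms]
A clipped algorithm is \emph{convergent} at $P$ if $\dist(\pi^*)=o_P(1)$ for some policy $\pi^*$. It is \emph{precompact} at $P$ if for each $\eta>0$ there are finitely many policies $\pi^k$ with $\PP\{\min_k\dist(\pi^k)\le\eta\}\to1$.
\end{definition}

The algorithms of \citet{ZJM} are convergent, and convergent algorithms are precompact. So is every algorithm that selects a common policy, in any manner, from a class with finite $L_1(\Pu)$ bracketing numbers. To see this, choose one policy from each bracket and apply Lemma~\ref{lem:emp}(b) to the bracket widths, using $W_t^{(i)}\ge|\A|^{-T}$.

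\begin{definition}[Greedy-Type Algorithms]\label{def:greedy}
Let $\A=\{0,1\}$, let $R_t^{(i)}$ be the reward, and put $\mathcal R_t=N^{-1/2}\sum_{i\le N}\sum_{t'\le t}R_{t'}^{(i)}$. Suppose all users receive action $1$ with a common probability $p_t\in[\epsilon,1-\epsilon]$, where $p_1=1/2$. The algorithm is \emph{greedy-type} if there is $K<\infty$ with the following property. Along any sequence of environments in which action $0$ gives reward zero, with probability tending to one, for all $t<T$,
\[
\mathcal R_t>K\ \Longrightarrow\ p_{t+1}=1-\epsilon,\qquad\mathcal R_t<-K\ \Longrightarrow\ p_{t+1}=\epsilon.
\]
\end{definition}

\begin{remark}[Examples]
The $\epsilon$-greedy rule, which gives probability $1-\epsilon$ to the arm with the larger pooled mean, is greedy-type with $K=0$. Next consider clipped Thompson sampling with standard normal priors and unit noise variance. If $N_a$ is one plus the number of pulls of arm $a$, then $p_{t+1}$ is the clipped value of
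\[
\Phi\big\{\sqrt N\,\mathcal R_t\,N_1^{-1}(N_0^{-1}+N_1^{-1})^{-1/2}\big\}.
\]
With probability tending to one, $N/3\le N_a\le2NT$. Hence $K=5T\,\Phi^{-1}(1-\epsilon)$ works.
\end{remark}

\subsection{Honest Intervals and Their Length}

For a given algorithm, intervals $\I_n$ are \emph{honest} if $\liminf_n\PP(\vartheta_n\in\I_n)\ge1-\alpha$ along every regular sequence. They may use all $N$ records, the algorithm's code and seed, and external randomization.

For a policy $\pi$, put $w_t^\pi=\prod_{t'=1}^t\{|\A|\pi_{t'}(A_{t'}\mid H_{t'-1})\}^{-1}$. The semiparametric variance bound for i.i.d.\ data collected with $\pi$, and its sample analogue for the design that was run, are
\[
V(\pi)=\sum_{t=0}^T\Eu[w_t^\pi\Delta_t^2],\qquad\Veff=\frac1n\sum_i\sum_{t=0}^T\big(W_t^{(i)}\Delta_t^{(i)}\big)^2.
\]
Our unit of length is the \emph{efficient standard error} $\se=(\Veff/n)^{1/2}$. Note that $\Veff$ may remain random in the limit.

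\section{Related Work}

The closest work is \citet{ZJM}, together with \citet{ZCTM}. These papers obtain normal limits when the policies converge and are smooth in their parameters. \citet{Bibaut} treat connected units with a time-homogeneous transition law and a convergent design. They point out that the dependence rules out ordinary sample splitting, and they restrict the complexity of the nuisance estimators instead. Efficiency under stability conditions is established by \citet{Shen} for contextual bandits and by \citet{ZvdL} for longitudinal trials that are updated between participants.

When the policy changes only between units, each unit supplies an unbiased estimating function that can be rescaled to stabilize its variance \citep{Hadad,batched,SZ,Leiner}. In a pooled trial the policy changes in the middle of every trajectory. The time-specific martingale increments then involve unknown regression functions, so they cannot be rescaled separately in this way. Non-normal limits for batched experiments are studied by \citet{HP}, \citet{CA} and \citet{NR}. Lower bounds for adaptive linear regression, up to constants and for specially constructed designs, are given by \citet{Khamaru} and \citet{Lattimore}. We know of no earlier sharp bound on the length of honest intervals for pooled longitudinal trials.

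Several ingredients come from elsewhere. Our estimating function is the standard augmented inverse probability weighted one \citep{MvR,KU}. Rejection sampling and replay are established tools for evaluating bandit algorithms \citep{Li,Dudik}. The product martingale behind Lemma~\ref{lem:pilot} appears in the proof of the Bernstein inequality of \citet{ZJM}; we use it to obtain an independence statement. The worst-case error of a $z$-test with one adaptive step was computed by \citet{PH}. \citet{Chen} prove a scale-free bound for Rademacher martingales that gives a critical value of about $2\sqrt{\log T}$. Lemma~\ref{lem:tail} obtains the sharp constant for Gaussian increments by the method of mixtures \citep{RS}. The proof of Theorem~\ref{thm:bound} follows the Bayesian approach to locally quadratic experiments \citep{LY}.

\section{Main Results}

Consider the smallest multiple of $\se$ that can serve as the half-length of an honest interval. Our theorems determine its infimum as follows.
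\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Clipped algorithm}&\textbf{Optimal half-length, in units of $\se$}\\\hline
Arbitrary&at most $\sqrt{2\log T}+o(1)$\\
Precompact&at least $z$\\
Convergent&exactly $z$\\
Greedy-type, worst case&exactly $\sqrt{2\log T}+o(1)$\\\hline
\end{tabular}
\end{center}
The worst case in the last row is over environments and estimands. Section~\ref{sec:ideas} introduces the two tools behind the upper bounds, and Section~\ref{sec:formal} states the procedure and the theorems. Section~\ref{sec:sketch} explains the sharp lower bound. Section~\ref{sec:compare} compares our variance with the adaptive sandwich. Full proofs are in the appendices.

\subsection{Ideas Behind the Construction}\label{sec:ideas}

\subsubsection{A Pilot Study Inside the Trial}

Efficient estimation requires estimates of the functions $q_t$. Fitting them on held-out users is not enough, because the later actions of those users depend on everybody's earlier outcomes. Thinning the held-out users removes this dependence exactly.

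\begin{lemma}[Exact Sample Splitting]\label{lem:pilot}
Assume Condition~\ref{cond:explore} and fix a set $I$ of users. Independently for $i\in I$ given $\F_T$, let $\Xi_i=H_T^{(i)}$ with probability $\delta W_T^{(i)}$, and let $\Xi_i$ be a symbol $\dagger$ otherwise. Then, for every algorithm:
\begin{enumerate}
\item[(a)] The $\Xi_i$ are i.i.d. Each equals $\dagger$ with probability $1-\delta$ and otherwise has law $\Pu$.
\item[(b)] For every $t\ge0$, given $\F_{t-1}$, the family $(\Xi_i)_{i\in I}$ is independent of the time-$t$ data of the users outside $I$.
\end{enumerate}
\end{lemma}

We apply the lemma to the reserve and call the retained records the \emph{pilot}. By (b), the model \eqref{eq:model} continues to hold for the other users if the entire pilot is revealed before the trial starts. Anything computed from the pilot may therefore be treated as prespecified.

\subsubsection{A Scale-Free Critical Value}

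The scaled estimation error will be approximated by $\sum_{t=0}^T\sigma_tZ_t$. Here, for some filtration $(\G_t)_{t=-1}^T$, each $\sigma_t\ge0$ is $\G_{t-1}$-measurable, and each $Z_t$ is a $\G_t$-measurable standard normal variable independent of $\G_{t-1}$. Call such a sum a \emph{conditionally Gaussian martingale}, and write $\sigma^2=\sum_t\sigma_t^2$. The ordinary sandwich formula will estimate $\sigma^2$ correctly. The difficulty is that $\sigma^2$ depends on the $Z_t$.

Let $c_T(\alpha)$ be the infimum of those $c$ for which every conditionally Gaussian martingale satisfies $\PP(|\sum_t\sigma_tZ_t|\ge c\sigma>0)\le\alpha$.

\begin{lemma}[Scale-Free Tail Bound]\label{lem:tail}
For every conditionally Gaussian martingale and every $c\ge2$,
\[
\PP\Big(\Big|\sum_{t=0}^T\sigma_tZ_t\Big|\ge c\sigma>0\Big)\le3(T+1)\,c\,(\log c)\,e^{-c^2/2}.
\]
In particular, $c_T(\alpha)<(2\log T+2\log\log T)^{1/2}$ for all large $T$.
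\end{lemma}

For example, the bound gives $c_{50}(0.05)\le4.46$ and $c_{500}(0.05)\le5$. If $\sigma^2$ can be forecast before the trial, one can do better by spending almost all of $\alpha$ on the event that the forecast is accurate. The pilot lets us make such a forecast after the trial.

\subsection{Formal Statement of Results}\label{sec:formal}

\subsubsection{The Procedure}

Fix any $z'>z$. With $B$ a standard Brownian motion, choose $\Lambda>1$ and $\alpha'>0$ so that
\begin{equation}\label{eq:tuning}
\PP\Big(\sup_{1\le v\le\Lambda^2}|B_v|/\sqrt v\ge z'\Big)\le\alpha-\alpha'.
\end{equation}
This is possible by path continuity, and the choice does not depend on $T$. Fix $c\ge z'$ with $c>c_T(\alpha')$.
\begin{enumerate}
\item \textbf{Pilot.} Retain each reserve user with probability $\delta W_T^{(i)}$.
\item \textbf{Regression.} Use the pilot to fit functions $\hat q_t(H_{t-1},A_t)$ by any method, and truncate their coordinates at $\pm\log n$. The choice $\hat q_t=0$ is allowed. Put $\bar q_t(H_{t-1})=|\A|^{-1}\sum_a\hat q_t(H_{t-1},a)$.
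\item \textbf{Estimate.} Define
\[
\Psi_i(\theta)=W_T^{(i)}g(H_T^{(i)};\theta)-\sum_{t=1}^T\big(W_t^{(i)}\hat q_t^{(i)}-W_{t-1}^{(i)}\bar q_t^{(i)}\big),\qquad\hat G=\frac1n\sum_i\Psi_i.
\]
Let $\hat\theta$ minimize $\|\hat G\|$ over $\Theta$ to within $1/n$. With $h_n=(n\delta)^{-1/2}$, let $\hat\Gamma$ have columns $\{\hat G(\hat\theta+h_ne_j)-\hat G(\hat\theta)\}/h_n$. Put
\[
\hat\vartheta=\ell^\top\hat\theta,\qquad\hat\lambda^\top=-\ell^\top\hat\Gamma^{-1},\qquad\hat V=\frac1n\sum_i\{\hat\lambda^\top\Psi_i(\hat\theta)\}^2,
\]
with $\hat V=\infty$ if this is undefined.
\item \textbf{Interval.} Use the pilot to compute any forecast $\tilde V\in(0,\infty)$. Let $\hat c=z'$ if $\hat V/\tilde V\in[1/\Lambda,\Lambda]$, and let $\hat c=c$ otherwise. Report
\[
\hat\I_n=\hat\vartheta\pm\hat c\,(\hat V/n)^{1/2}.
\]
\end{enumerate}
Steps 2 and 4 may also use independent random numbers.

One forecast works for every convergent algorithm and only requires the ability to run it. Put $k=\lfloor\sqrt{\log m_n}\rfloor$ and divide the pilot into batches of $k+m_k$ records. Feed each batch to the algorithm, with a fresh seed, as if it were the data of trial $k$. Accept the batch with probability $\prod_{i,t}p_t^{(i)}(A_t^{(i)})$, computed from the probabilities that the algorithm returns. The \emph{replay forecast} is the value of $\hat V$ obtained by applying Steps 1--3 to the first accepted batch. It is set to $1$ if no batch is accepted or the value is not in $(0,\infty)$.

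\subsubsection{Theorem Statements}

\begin{theorem}[Coverage]\label{thm:valid}
For every algorithm satisfying Condition~\ref{cond:explore}, every regression method and every forecast, $\hat\I_n$ is honest. So is $\hat\vartheta\pm c(\hat V/n)^{1/2}$ for any $c>c_T(\alpha)$.
\end{theorem}

Call the regression \emph{consistent} if $\int\|\hat q_t-q_t\|^2\,d\Pu=o_P(1)$ for each $t$. No rate is required.

\begin{theorem}[Length]\label{thm:length}
Suppose that the algorithm is clipped and the regression is consistent.
\begin{enumerate}
\item[(a)] Along a regular sequence, $\hat V/\Veff\to1$ in probability. Hence $\hat\I_n$ has half-length at most $\{c+o_P(1)\}\se$. For all large $T$ one may take
\[
c=(2\log T+2\log\log T)^{1/2}.
\]
\item[(b)] If the algorithm converges to $\pi^*$ at a regular $P$, then $\Veff\to V(\pi^*)$ in probability and $\sqrt n(\hat\vartheta-\vartheta)\to\mathcal N(0,V(\pi^*))$ in distribution. With the replay forecast, $\hat\I_n$ has half-length $\{z'+o_P(1)\}\se$.
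\end{enumerate}
\end{theorem}

\begin{remark}[A Consistent Regression Always Exists]\label{rem:stone}
Let $P$ be regular and the algorithm clipped. Compute a consistent Z-estimate $\tilde\theta$ from half of the pilot. On the other half, regress $g(H_T;\tilde\theta)$ on $(H_{t-1},A_t)$ by nearest neighbors. With $\theta^*$ in place of $\tilde\theta$, this is $L_2$-consistent for every distribution \citep{Stone}. By Stone's inequality for nearest neighbor weights and (R2), the mean squared effect of the substitution, given $\tilde\theta$, is $O(\|\tilde\theta-\theta^*\|^{2\kappa})$. Truncation at $\log n$ preserves consistency.
\end{remark}

The next two theorems show that neither constant can be improved.

\begin{theorem}[Efficiency Bound]\label{thm:bound}
Let the algorithm be precompact at a regular $P$, and let $\I_n$ be any intervals that are honest for this algorithm. If $\PP(|\I_n|\le2x\,\se)\to1$ under $P$, then $x\ge z$.
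\end{theorem}

\begin{theorem}[The Price of Pooling]\label{thm:price}
Fix $\epsilon\in(0,1/2)$ and $\eta>0$. For all large $T$ and every greedy-type algorithm with clipping level $\epsilon$, there are an estimand and finitely many regular sequences $(P_{n,s})_n$ with the following property. Any intervals $\I_n$ with asymptotic coverage at least $1-\alpha$ along each of these sequences satisfy
\[
\liminf_{n\to\infty}\ \max_s\ \PP_{n,s}\Big\{|\I_n|\ge2\,(2\log T-7\log\log T)^{1/2}\,\se\Big\}\ge1-2\alpha-\eta.
\]
The estimand is a mean cumulative outcome under a fixed treatment sequence. The laws of the trial under these sequences are contiguous to its law under one fixed regular environment.
\end{theorem}

By contiguity, the regression in Remark~\ref{rem:stone} is consistent along these sequences, so Theorem~\ref{thm:length}(a) applies to them. The upper and lower constants both equal $\sqrt{2\log T}+O(\log\log T/\sqrt{\log T})$. The lower bound holds even if the action probabilities are confined to $[0.49,0.51]$.

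\subsection{Proof Sketch for Theorem~\ref{thm:price} (The Price of Pooling)}\label{sec:sketch}

Divide the trial into $J\approx T/\log T$ blocks. Each block contributes to the estimand an effect of plus or minus $c$ standard errors of that block, with unknown sign. While the algorithm disfavors the treatment sequence of interest, few users follow that sequence, and each block's standard error dwarfs the earlier ones.

Take $c$ slightly below $\sqrt{2\log J}$. Then some block is likely to produce a statistic almost exactly halfway between its two possible means, so that its sign cannot be inferred. Suppose the algorithm now starts to favor the treatment sequence. Later blocks are then measured precisely, and $\se$ is essentially the standard error of the ambiguous block. An honest interval must cover both signs, and the corresponding values of the estimand are $2c\,\se$ apart.

It remains to make a standard algorithm behave in this way. The users' own past actions record the algorithm's earlier decisions. Delayed treatment effects of size $n^{-1/2}$ can feed those decisions back into the pooled reward. Appendix~\ref{app:price} uses this to make any greedy-type algorithm detect the ambiguous block and switch after it.

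\subsection{Comparison with the Adaptive Sandwich Variance}\label{sec:compare}

Consider the setting of Remark~\ref{rem:zjm}, under the conditions of \citet{ZJM} and Condition~\ref{cond:regular}. Their stacked estimating function at the root is $w_T^{\pi^*}g$. Their adaptive sandwich variance for $\vartheta$ is therefore $V^{\mathrm{adapt}}=\mathrm{Var}_{\pi^*}(w_T^{\pi^*}\lambda^\top g)$.

Under $\pi^*$, the conditional means of $w_T^{\pi^*}g$ given $(H_{t-1},A_t)$ and given $H_t$ are $w_t^{\pi^*}q_t$ and $w_t^{\pi^*}v_t$. Revealing actions and outcomes one at a time and adding the variances of the increments gives
\[
V^{\mathrm{adapt}}=V(\pi^*)+\sum_{t=1}^T\E_{\pi^*}\,\mathrm{Var}_{\pi^*}\big(w_t^{\pi^*}\lambda^\top q_t\mid H_{t-1}\big).
\]
The sum is the noise due to randomizing the actions, and $\hat\vartheta$ removes it. The gain is strict whenever some action affects the conditional mean of their influence function.

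\section{Discussion}

Pooling has no first-order cost in interval length when the policies converge. Otherwise the critical value may have to grow to $\sqrt{2\log T}$, but no further, and standard algorithms reach this limit.

These results have limitations. They are asymptotic in the number of users, and we have not studied finite samples. The pilot retains a fraction $\delta$ of the reserve, which is exponentially small in $T$. The replay forecast needs still more data and is best viewed as an existence result; a forecast from a pre-trial simulation may be used instead. A small pilot or a poor forecast affects length but not asymptotic coverage. The hard environments in Theorem~\ref{thm:price} are strongly non-stationary, and the price may be lower under structural assumptions. Finally, the estimand must be a regular functional of the environment. This excludes, for example, the value of the limiting greedy policy at a tie.

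Natural next questions are the optimal length under vanishing exploration, the optimal size of joint confidence regions, and the regime in which $T$ is comparable to $n$.

\subsection*{Overview of Appendices}
\begin{itemize}
\item \textbf{Appendix~\ref{app:pilot}: Exact Sample Splitting.} Lemma~\ref{lem:pilot} and its consequences for weighted empirical processes.
\item \textbf{Appendix~\ref{app:gauss}: Conditionally Gaussian Martingales.} Lemma~\ref{lem:tail} and a coupling lemma.
\item \textbf{Appendix~\ref{app:upper}: Coverage and Length.} Theorems~\ref{thm:valid} and~\ref{thm:length}.
\item \textbf{Appendix~\ref{app:bound}: The Efficiency Bound.} Theorem~\ref{thm:bound}.
\item \textbf{Appendix~\ref{app:price}: The Price of Pooling.} Theorem~\ref{thm:price}.
\end{itemize}

\appendix

\section{Exact Sample Splitting}\label{app:pilot}

\subsection{The Pilot (Lemma~\ref{lem:pilot})}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
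For bounded measurable functions $f_i$, $i\in I$, put
\[
M_{it}=f_i(\dagger)+\delta W_t^{(i)}\,\Eu\big[f_i(H_T)-f_i(\dagger)\mid H_t=H_t^{(i)}\big],\qquad0\le t\le T,
\]
and $M_{i,-1}=(1-\delta)f_i(\dagger)+\delta\,\Eu f_i$. By \eqref{eq:weights}, each $(M_{it})_t$ is a martingale. Given $\F_{t-1}$, the variable $M_{it}$ depends only on the time-$t$ data of user $i$. By \eqref{eq:model}, the product $\prod_{i\in I}M_{it}$ is therefore a martingale too. Let $F=\prod_{i\in I}f_i(\Xi_i)$. Since $\E[F\mid\F_T]=\prod_{i\in I}M_{iT}$, we obtain
\[
\E[F\mid\F_t]=\prod_{i\in I}M_{it},\qquad-1\le t\le T.
\]
The case $t=-1$ proves (a).

For (b), let $Y$ be a bounded function of $\F_{t-1}$ and the time-$t$ data of the users outside $I$. By \eqref{eq:model} again,
\[
\E[YF]=\E\Big[Y\prod_{i\in I}M_{it}\Big]=\E\Big[\E(Y\mid\F_{t-1})\prod_{i\in I}M_{i,t-1}\Big]=\E\big[\E(Y\mid\F_{t-1})F\big].
\]
A monotone class argument extends this to every bounded function $F$ of $(\Xi_i)_{i\in I}$, which is the claim.
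\end{proof}

From now on, in the context of the trial, $\G_t$ is generated by $\F_t$, the variables $(\Xi_i)_{i>n}$, and the random numbers used in Steps 2 and 4. By Lemma~\ref{lem:pilot}(b), displays \eqref{eq:model} and \eqref{eq:weights} hold for users $i\le n$ with $\G_{t-1}$ in place of $\F_{t-1}$, and their baseline vectors remain i.i.d.\ given $\G_{-1}$. The functions $\hat q_t$ and the forecast $\tilde V$ are $\G_{-1}$-measurable.

\subsection{Weighted Empirical Processes (Lemma~\ref{lem:emp})}

We use Theorem 2.14.2 of \citet{vdVW}. For $n$ i.i.d.\ observations with law $Q$ and a class $\mathcal H$ with envelope $F$, it bounds the expected supremum of the empirical process by a universal constant times
\[
\mathcal E(\mathcal H,F,Q)=\int_0^{\|F\|_{L_2(Q)}}\sqrt{1+\log N_{[\,]}(x,\mathcal H,L_2(Q))}\,dx.
\]

\begin{lemma}[Reduction to i.i.d.\ Data]\label{lem:emp}
Assume Condition~\ref{cond:explore}.
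\begin{enumerate}
\item[(a)] $\E\sup_{f\in\mathcal H}|n^{-1}\sum_iW_T^{(i)}f^{(i)}-\Eu f|\lesssim(n\delta)^{-1/2}\,\mathcal E(\mathcal H,F,\Pu)$.
\item[(b)] If functions $f_n$ of $H_t$ are uniformly integrable under the laws $\Pu$, then $n^{-1}\sum_iW_t^{(i)}f_n^{(i)}-\Eu f_n\to0$ in $L_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pilot} with $I=\{1,\dots,n\}$ and set $f(\dagger)=0$. Then
\[
\frac1n\sum_iW_T^{(i)}f^{(i)}-\Eu f=\E\Big[\frac1{n\delta}\sum_i\{f(\Xi_i)-\E f(\Xi_i)\}\ \Big|\ \F_T\Big].
\]
Now use Jensen's inequality and the i.i.d.\ bound. Norms in $L_2$ under the law of $\Xi_i$ are $\sqrt\delta$ times those under $\Pu$, which gives (a).

For (b), apply (a) to the single function $f_n\one\{|f_n|\le M\}$, condition on $\F_t$, and use $n\delta\to\infty$. By \eqref{eq:weights}, the remainder has $L_1$ norm at most $2\Eu|f_n|\one\{|f_n|>M\}$. Let $M\to\infty$.
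\end{proof}

\section{Conditionally Gaussian Martingales}\label{app:gauss}

\subsection{Scale-Free Tail Bound (Lemma~\ref{lem:tail})}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $Y_t=\sum_{t'\le t}\sigma_{t'}Z_{t'}/(\sum_{t'\le t}\sigma_{t'}^2)^{1/2}$, with $0/0=0$ and $Y_{-1}=0$. Then $Y_t=\rho_tY_{t-1}+(1-\rho_t^2)^{1/2}Z_t$ for a $\G_{t-1}$-measurable $\rho_t\in[0,1]$. Define
\[
f(y)=\int_0^ce^{-u^2/2}\,\{\cosh(uy)-1\}\,\frac{du}u.
\]
This function is increasing in $|y|$, and $f(0)=0$. For $\rho\in[0,1]$ and standard normal $Z$,
\begin{align*}
\E f\big(\rho y+\sqrt{1-\rho^2}Z\big)
&=\int_0^ce^{-\rho^2u^2/2}\{\cosh(\rho uy)-1\}\frac{du}u+\int_0^c\big(e^{-\rho^2u^2/2}-e^{-u^2/2}\big)\frac{du}u\\
&\le f(y)+\tfrac14+\log c.
\end{align*}
In the first integral we substituted $\rho u$ for $u$. In the second we used $1-e^{-u^2/2}\le\min(u^2/2,1)$. Hence $\E f(Y_T)\le(T+1)(\frac14+\log c)$.

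For $c\ge2$, bounding $1/u$ below by $1/c$ gives
\[
f(c)\ge c^{-1}\sqrt{\pi/2}\,\big[e^{c^2/2}\{\Phi(2c)-\tfrac12\}-1\big]\ge0.456\,c^{-1}e^{c^2/2}.
\]
Also $\frac14+\log c\le1.361\log c$. Markov's inequality gives the stated bound. At $c^2=2\log T+2\log\log T$ that bound tends to zero as $T\to\infty$, which proves the last assertion.
\end{proof}

\subsection{Gaussian Coupling (Lemma~\ref{lem:couple})}

\begin{lemma}[Gaussian Coupling]\label{lem:couple}
For each $n$, let $x_{it}$, $1\le i\le n$, $0\le t\le T$, be $\G_t$-measurable. Given $\G_{t-1}$, let them be centered and independent over $i$. Suppose $\sum_{i,t}\E|x_{it}|^r\to0$ for some $r>2$. Put $\sigma_t^2=\sum_i\E[x_{it}^2\mid\G_{t-1}]$ and $\sigma^2=\sum_t\sigma_t^2$.
\begin{enumerate}
\item[(a)] Both $\sum_{i,t}x_{it}^2$ and $\sum_i(\sum_tx_{it})^2$ equal $\sigma^2+o_P(1+\sigma^2)$.
\item[(b)] On an extended space there is a conditionally Gaussian martingale with $\sum_{i,t}x_{it}=\sum_t\sigma_tZ_t+o_P(1+\sigma)$.
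\item[(c)] Moreover, $\sum_t\sigma_tZ_t=B_{\sigma^2}$ for a standard Brownian motion $B$ independent of $\G_{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M_t=\sum_ix_{it}$. Choose $\zeta_n\to0$ with $\zeta_n^{-r}\sum_{i,t}\E|x_{it}|^r\to0$. On the event $\{\sigma_t\le\zeta_n\}$, both $M_t$ and $\sum_ix_{it}^2$ are $o_P(1)$.

On its complement, the conditional Lyapunov ratio $\sigma_t^{-r}\sum_i\E[|x_{it}|^r\mid\G_{t-1}]$ is $o_P(1)$. Let $F_t$ be the conditional distribution function of $M_t/\sigma_t$ given $\G_{t-1}$, with $0/0=0$. Apply Lyapunov's central limit theorem and the weak law for independent arrays, conditionally on $\G_{t-1}$. They show that on this event
\[
\|F_t-\Phi\|_\infty=o_P(1),\qquad\sigma_t^{-2}\sum_ix_{it}^2=1+o_P(1).
\]
For $t'<t$, the sum $\sum_ix_{it'}x_{it}$ is centered given $\G_{t-1}$. Its conditional variance is at most $\sigma_t^2\max_ix_{it'}^2$, and $\max_i|x_{it'}|=o_P(1)$. This proves (a).

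For (b), adjoin an independent uniform variable $U_t$ to the filtration at time $t$. Define $Z_t$ by
\[
\Phi(Z_t)=(1-U_t)F_t\big((M_t/\sigma_t)-\big)+U_tF_t(M_t/\sigma_t).
\]
Then $Z_t$ is standard normal and independent of the past, and $|\Phi(Z_t)-\Phi(M_t/\sigma_t)|\le\|F_t-\Phi\|_\infty$. Thus $M_t/\sigma_t=Z_t+o_P(1)$ on $\{\sigma_t>\zeta_n\}$. On the complement, $M_t$ and $\sigma_tZ_t$ are both $o_P(1)$.

For (c), take independent Brownian bridges $b_t$. The process $B^t(v)=vZ_t+b_t(v)$ is a Brownian motion on $[0,1]$, independent of the past. Concatenate the paths $\sigma_tB^t(\cdot/\sigma_t^2)$, of durations $\sigma_t^2$, and follow them with an independent Brownian motion. By backward induction on $t$, the path from piece $t$ onward is a Brownian motion independent of everything before that piece. Take $t=0$.
\end{proof}

\section{Coverage and Length}\label{app:upper}

\subsection{Linearization (Lemma~\ref{lem:linear})}

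Write $\xi_i=\lambda^\top\Psi_i(\theta_n)$, and let $\|\cdot\|_n$ denote the root mean square over $i\le n$.

\begin{lemma}[Linearization]\label{lem:linear}
Under Conditions~\ref{cond:regular} and~\ref{cond:explore},
\[
\sqrt n(\hat\vartheta-\vartheta_n)=n^{-1/2}\sum_i\xi_i+o_P(1),\qquad\hat V^{1/2}=\|\xi\|_n+o_P(1).
\]
\end{lemma}

\begin{proof}
Write $h=h_n\ge n^{-1/2}$, and let $\tilde O_P$ hide powers of $\log n$. Since $\gamma<\kappa/(1+\kappa)$,
\begin{equation}\label{eq:rate}
\sqrt n\,h^{1+\kappa}=h^\kappa\delta^{-1/2}=O(n^{-a})\quad\text{for some }a>0.
\end{equation}
Covering $\Theta$ by small balls and using (R2), each coordinate of $\{g(\cdot\,;\theta)\}$ has $L_2(\Pu)$ bracketing numbers $O(1+x^{-d/\kappa})$ at scale $x$. The terms $W_t^{(i)}\hat q_t^{(i)}-W_{t-1}^{(i)}\bar q_t^{(i)}$ are centered and independent over $i$ given $\G_{t-1}$. Their second moments are $O(\delta^{-1}\log^2n)$. Lemma~\ref{lem:emp}(a) therefore gives $\sup_\theta\|\hat G-G_n\|=O_P(h\log n)$. The definition of $\hat\theta$ and (R3) then give $\|\hat\theta-\theta_n\|=O_P(h\log n)$.

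Let $\Theta_n$ be the ball of radius $h\log^2n$ about $\theta_n$, and put $F=\sup_{\theta\in\Theta_n}\|g(\cdot\,;\theta)-g(\cdot\,;\theta_n)\|$. By (R2), $\Eu F^2\le C(h\log^2n)^{2\kappa}$. The terms involving $\hat q_t$ do not depend on $\theta$. So Lemma~\ref{lem:emp}(a), with envelope $F$, and (R3) yield
\begin{equation}\label{eq:local}
\sup_{\theta\in\Theta_n}\big\|\hat G(\theta)-\hat G(\theta_n)-\dot G_n(\theta-\theta_n)\big\|=\tilde O_P(h^{1+\kappa}).
\end{equation}
With probability tending to one, $\Theta_n$ contains $\hat\theta$, each $\hat\theta+he_j$, and $\theta_n-\dot G_n^{-1}\hat G(\theta_n)$. Evaluating \eqref{eq:local} at the last point shows that $\inf\|\hat G\|=\tilde O_P(h^{1+\kappa})$, and hence the same holds for $\|\hat G(\hat\theta)\|$. Evaluating it at $\hat\theta$ now gives
\[
\hat\theta-\theta_n=-\dot G_n^{-1}\hat G(\theta_n)+\tilde O_P(h^{1+\kappa}).
\]
By \eqref{eq:rate}, this is the first claim.

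Display \eqref{eq:local} also gives $\hat\Gamma=\dot G_n+\tilde O_P(h^\kappa)$, so $\hat\lambda=\lambda+\tilde O_P(h^\kappa)$. For any $f$, \eqref{eq:weights} gives $\E(W_t^{(i)}f^{(i)})^2\le\delta^{-1}\Eu f^2$. Hence, with probability tending to one,
\[
\big|\hat V^{1/2}-\|\xi\|_n\big|\le\|\hat\lambda-\lambda\|\,\|\Psi(\theta_n)\|_n+\|\hat\lambda\|\,\|W_TF\|_n=\tilde O_P(h^\kappa\delta^{-1/2}).
\]
This is $o_P(1)$ by \eqref{eq:rate}.
\end{proof}

\subsection{Coverage (Theorem~\ref{thm:valid})}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
\textbf{Martingale decomposition.} We suppress the superscript $(i)$. Since $v_T=g$, telescoping gives $\xi_i=\sum_{t=0}^TD_{it}$, where $D_{i0}=\Delta_0$ and, for $t\ge1$,
\[
D_{it}=\lambda^\top\big\{W_t(v_t-\hat q_t)-W_{t-1}(v_{t-1}-\bar q_t)\big\}.
\]
Given $\G_{t-1}$, these variables are centered and independent over $i$. By (R1), \eqref{eq:weights} and $\gamma<(r-2)/(2r-2)$,
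\[
\sum_{i,t}\E|n^{-1/2}D_{it}|^r=O\big(n^{1-r/2}\delta^{1-r}\log^rn\big)\to0.
\]
So Lemma~\ref{lem:couple} applies to $x_{it}=n^{-1/2}D_{it}$.

\textbf{The variance is bounded below.} Write $D_{it}=W_t\Delta_t+e_{it}$, where $e_{i0}=0$ and
\begin{equation}\label{eq:e}
e_{it}=\lambda^\top\big\{W_t(q_t-\hat q_t)-W_{t-1}(v_{t-1}-\bar q_t)\big\}.
\end{equation}
Given $\G_{t-1}$ and $A_t$, the variables $W_t$ and $e_{it}$ are known and $\Delta_t$ is centered. Hence, for $t\ge1$,
\[
\E[D_{it}^2\mid\G_{t-1}]\ge\E[W_t^2\Delta_t^2\mid\G_{t-1}]\ge|\A|^{-T}\,W_{t-1}\,\Eu[\Delta_t^2\mid H_{t-1}].
\]
Also $\sigma_0^2=\Eu\Delta_0^2$. Lemma~\ref{lem:emp}(b), (R1) and (R4) now give $\sigma^2\ge|\A|^{-T}/C-o_P(1)$. Together with Lemmas~\ref{lem:couple} and~\ref{lem:linear}, this implies
\begin{equation}\label{eq:student}
\frac{\hat V}{\sigma^2}=1+o_P(1),\qquad\frac{\sqrt n(\hat\vartheta-\vartheta_n)}{\hat V^{1/2}}=\frac{\sum_t\sigma_tZ_t}{\sigma}+o_P(1)=\frac{B_{\sigma^2}}\sigma+o_P(1).
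\end{equation}

\textbf{Coverage.} Since $c>c_T(\alpha')$, the studentized error exceeds $c$ in absolute value with limiting probability at most $\alpha'$. The same argument with $\alpha$ in place of $\alpha'$ proves the second assertion of the theorem.

The only other way for $\hat\I_n$ to miss is that $\hat V/\tilde V\in[1/\Lambda,\Lambda]$ and the absolute studentized error exceeds $z'$. Fix $\eta>0$. Outside an event of vanishing probability, \eqref{eq:student} then forces $|B_v|/\sqrt v\ge z'-\eta$ for some $v$ with $v/\tilde V\in[e^{-\eta}/\Lambda,e^\eta\Lambda]$. The forecast $\tilde V$ is $\G_{-1}$-measurable and thus independent of $B$. By Brownian scaling, the probability of this event is
\[
\PP\Big(\sup_{1\le v\le e^{2\eta}\Lambda^2}|B_v|/\sqrt v\ge z'-\eta\Big).
\]
As $\eta\downarrow0$ this decreases to the left side of \eqref{eq:tuning}. The two error probabilities sum to at most $\alpha$.
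\end{proof}

\subsection{Length (Theorem~\ref{thm:length})}

\begin{lemma}[Approximation by a Fixed Policy]\label{lem:approx}
Let $P$ be regular and the algorithm clipped. Let $\Delta_t^\circ$ be bounded functions of $H_t$, and put $e^\circ=\sum_t\Eu|\Delta_t^2-(\Delta_t^\circ)^2|$. For each policy $\pi$, both $\Veff$ and $\sum_t\|w_t^\pi\Delta_t^\circ\|_n^2$ differ from $V(\pi)$ by at most
\[
2e^\circ/\delta+C^\circ\dist(\pi)+o_P(1).
\]
The constant $C^\circ$ depends only on $\epsilon$, $T$, $|\A|$ and $\max_t\|\Delta_t^\circ\|_\infty$.
\end{lemma}

\begin{proof}
Replacing $\Delta_t$ by $\Delta_t^\circ$ changes $V(\pi)$ by at most $e^\circ/\delta$. By Lemma~\ref{lem:emp}(b), it changes $\Veff$ by at most $e^\circ/\delta+o_P(1)$. The weights are bounded Lipschitz functions of the action probabilities on $[\epsilon,1]^T$. In each of the two empirical averages we may therefore replace the squared weight by $W_tw_t^\pi$, at a cost of at most $C^\circ\dist(\pi)$. By Lemma~\ref{lem:emp}(b), the resulting average converges to $\sum_t\Eu[w_t^\pi(\Delta_t^\circ)^2]$.
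\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
\textbf{Part (a).} Put $\xi_i^*=\sum_tW_t^{(i)}\Delta_t^{(i)}$. The variable $e_{it}$ in \eqref{eq:e} is $\lambda^\top W_t(q_t-\hat q_t)$ minus its conditional mean given $\G_{t-1}$. Hence
\[
\E[e_{it}^2\mid\G_{-1}]\le\|\lambda\|^2\delta^{-1}\int\|\hat q_t-q_t\|^2\,d\Pu=o_P(1).
\]
The $e_{it}$ are orthogonal given $\G_{-1}$, so both $\|\xi-\xi^*\|_n$ and $n^{-1/2}\sum_i(\xi_i-\xi_i^*)$ are $o_P(1)$.

Apply Lemma~\ref{lem:couple} to $x_{it}=n^{-1/2}W_t^{(i)}\Delta_t^{(i)}$. Its total conditional variance is $O_P(1)$, because the algorithm is clipped. Part (a) of that lemma gives $\|\xi^*\|_n^2=\Veff+o_P(1)$. By Lemma~\ref{lem:linear}, $\hat V=\Veff+o_P(1)$. By the previous proof, $\hat V$ is bounded away from zero in probability, so $\hat V/\Veff\to1$. The stated value of $c$ is admissible for large $T$ by Lemma~\ref{lem:tail}.

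\textbf{Part (b).} Apply Lemma~\ref{lem:approx} with $\pi=\pi^*$ and let $e^\circ\to0$. This gives $\Veff\to V(\pi^*)$ in probability. The total conditional variance of the array in part (a) has the same limit. Normality follows from Lemma~\ref{lem:couple}(b,c) and the continuity of Brownian paths.

It remains to treat the replay forecast. Let $N'=k+m_k$. Given the seed, the law of trial $k$ has density $|\A|^{N'T}\prod_{i,t}p_t^{(i)}(A_t^{(i)})$ with respect to $N'$ independent draws from $\Pu$. By Lemma~\ref{lem:pilot}(a), given the size of the pilot, the batches consist of such draws. Each batch is therefore accepted independently with probability $|\A|^{-N'T}=m_n^{-o(1)}$, and an accepted batch has exactly the law of trial $k$.

With probability tending to one there are at least $\delta m_n/(2N')=m_n^{1-o(1)}$ batches, so one is accepted. Since $k\to\infty$, what we have already proved gives $\tilde V\to V(\pi^*)$ in probability. Thus $\hat V/\tilde V\to1$ and $\PP(\hat c=z')\to1$.
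\end{proof}

\section{The Efficiency Bound (Theorem~\ref{thm:bound})}\label{app:bound}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
\textbf{Local environments.} Let $s_t(H_t)\in\mathbb{R}^K$ be bounded, with $\Eu s_0=0$ and $\Eu[s_t\mid H_{t-1},A_t]=0$. For $y\in\mathbb{R}^K$ and large $n$, let $P_{n,y}$ multiply the conditional law of each $X_t$ by $1+y^\top s_t/\sqrt n$. The density of a record changes by the factor $1+n^{-1/2}y^\top\sum_ts_t+O(1/n)$. So (R1) and (R2) persist, and $\sup_\theta\|G_n-G\|=O(n^{-1/2})$. By (R2) and (R3) for $P$,
\[
G_n(\theta)=\dot G(\theta-\theta^*)+n^{-1/2}\,\Eu\Big[g(H_T;\theta^*)\sum_ts_t^\top\Big]y+O\big\{(\|\theta-\theta^*\|+n^{-1/2})^{1+\kappa}\big\}.
\]
For a large constant $M$ and all large $n$, the continuous map $\theta\mapsto\theta-\dot G^{-1}G_n(\theta)$ sends the ball of radius $M/\sqrt n$ about $\theta^*$ into itself. Brouwer's theorem gives a root $\theta_n$ in that ball. The two estimates for $G_n$ then give (R3) with $\dot G_n=\dot G$. The functions $\Delta_t$ under $P_{n,y}$ converge in $L_2$ to those under $P$, which gives (R4). Thus $(P_{n,y})_n$ is regular, and
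\begin{equation}\label{eq:shift}
\sqrt n(\vartheta_n-\vartheta)\to b^\top y,\qquad b=\sum_t\Eu[\Delta_ts_t].
\end{equation}

\textbf{The likelihood ratio.} The algorithm's factors cancel from the likelihood ratio $L_n(y)$ of the whole trial. Put
\begin{gather*}
U_n=n^{-1/2}\sum_{i\le N}\sum_ts_t^{(i)},\qquad\mathcal J_n=n^{-1}\sum_{i\le N}\sum_ts_t^{(i)}s_t^{(i)\top},\\
\tilde L_n(y)=\exp\big(y^\top U_n-\tfrac12y^\top\mathcal J_ny\big).
\end{gather*}
The scores are bounded, so $|\log L_n(y)-\log\tilde L_n(y)|=O(n^{-1/2})$ surely, uniformly for bounded $y$. Under $P$, successive conditioning shows that $\E L_n(y)^2$ and $\E\|U_n\|^2$ are bounded, again uniformly for bounded $y$. By the Cauchy--Schwarz inequality, the trial under $P_{n,y}$ is contiguous to the trial under $P$, and $U_n$ is uniformly tight under these laws.

\textbf{Choice of scores.} Fix $\eta\in(0,1)$. By (R4), every policy has $V(\pi)\ge\underline v\triangleq|\A|^{-T}/C$. Let $\eta'>0$. By truncating and recentering $\Delta_t$, choose bounded, conditionally centered functions $\Delta_t^\circ$ that are close to $\Delta_t$ in $L_2(\Pu)$. Then use precompactness to choose policies $\pi^1,\dots,\pi^K$, and let $s_t$ have coordinates $w_t^{\pi^k}\Delta_t^\circ$.

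Note that $b_k=\sum_t\Eu[w_t^{\pi^k}\Delta_t\Delta_t^\circ]$ and that the reserve contributes $o(1)$ to $\mathcal J_n$. By Lemma~\ref{lem:approx}, the choices can be made so that, with probability tending to one, some $k$ has $b_k$, $(\mathcal J_n)_{kk}$ and $\Veff$ all within $\eta'$ of $V(\pi^k)$. Take $\eta'$ small in terms of $\eta$ and $\underline v$. On that event $\Veff\ge\underline v/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:posterior}
b^\top(\mathcal J_n+\eta'\mathrm{Id})^{-1}b\ge\frac{b_k^2}{(\mathcal J_n)_{kk}+\eta'}\ge(1-\eta)\Veff.
\end{equation}

\textbf{Averaging over a prior.} Let $E_n$ be the event that \eqref{eq:posterior} holds, $\Veff\ge\underline v/2$, and $|\I_n|\le2x\,\se$. Let $\I_n'$ be the interval $\sqrt n(\I_n-\vartheta)$ widened by $\eta(\Veff)^{1/2}$ at each end. By honesty, contiguity and \eqref{eq:shift}, for each $y$,
\[
\liminf_n\PP_{n,y}(E_n,\ b^\top y\in\I_n')\ge1-\alpha.
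\]
Let $\Pi=\mathcal N(0,\mathrm{Id}/\eta')$. Choose $M$ with $\Pi(\|y\|>M)\le\eta$. Then choose $M'$ so that $F_n=\{\|U_n\|\le M'\}$ has $\PP_{n,y}(F_n)\ge1-\eta$ for all $\|y\|\le M$ and all large $n$. Integrate over $\|y\|\le M$, use Fatou's lemma, replace $L_n$ by $\tilde L_n$, and extend the integral to $\mathbb{R}^K$. This gives
\[
1-\alpha-2\eta\le\liminf_n\E\Big[\one_{E_n\cap F_n}\int\one\{b^\top y\in\I_n'\}\,\tilde L_n(y)\,\Pi(dy)\Big].
\]
The measure $\tilde L_n\,d\Pi$ is proportional to a normal law with covariance $(\mathcal J_n+\eta'\mathrm{Id})^{-1}$. By \eqref{eq:posterior}, on $E_n$ the inner integral is at most
\[
\Big\{2\Phi\Big(\frac{x+\eta}{\sqrt{1-\eta}}\Big)-1\Big\}\int\tilde L_n\,d\Pi.
\]
Finally, $\E[\one_{F_n}\tilde L_n(y)]$ is at most $e^{M'\|y\|}$, which is $\Pi$-integrable, and its upper limit is at most $1$ for each $y$. The reverse Fatou lemma gives $\limsup_n\E[\one_{F_n}\int\tilde L_n\,d\Pi]\le1$. Letting $\eta\to0$ yields $1-\alpha\le2\Phi(x)-1$, that is, $x\ge z$.
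\end{proof}

\section{The Price of Pooling (Theorem~\ref{thm:price})}\label{app:price}

\subsection{The Environments}

In this appendix put
\begin{gather*}
c=(2\log T-6\log\log T)^{1/2},\qquad w=c^{-2},\\
L=\lceil\log T\rceil,\qquad J=\Big\lfloor\frac{T-1}{L+4}\Big\rfloor,\qquad\omega=\Big(\frac{1-\epsilon}\epsilon\Big)^{L/2}.
\end{gather*}
As $T\to\infty$, the quantity $Jw\varphi(c+w)$ is of order $\log T$, and $\omega$ grows like a positive power of $T$. We may therefore take $T$ so large that
\begin{equation}\label{eq:largeT}
\{1-w\varphi(c+w)\}^J\le\frac\eta3,\qquad e^{2/c}\le1+\frac\eta3,\qquad c^2\,\frac{\omega-1}{\omega+1}>2\log T-7\log\log T.
\end{equation}

For $1\le j\le J$ let $t_j=j(L+4)-3$. Block $j$ consists of $L$ \emph{main times} $t_j-L+1,\dots,t_j$, followed by four \emph{probe times} $t_j+1,\dots,t_j+4$. The first block starts at time $2$. The treatment sequence of interest has $a_t^*=0$ at the times $t_j+3$ and $t_j+4$, and $a_t^*=1$ otherwise. Put
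\[
I_j=\one\{A_t=a_t^*\text{ for all }t\le t_j\},\qquad\varrho_j=\tfrac12\,\epsilon^{jL}\{\epsilon(1-\epsilon)\}^{2(j-1)}.
\]

Let $M$ be a large constant, chosen below, and let $s\in\{-1,1\}^J$. In the environment $P_{n,s}$ there are no covariates, and action $0$ gives reward zero. Let $\varepsilon_t$ be independent standard normal errors. At time $t_j$, a user with $I_j=1$ receives
\[
R_{t_j}=M^{2j}\varrho_j^{-1/2}\big\{\varepsilon_{t_j}+s_jc\,(N\varrho_j)^{-1/2}\big\}.
\]
In all other cases action $1$ gives $R_t=\varepsilon_t+\mu_t/\sqrt N$. Here $\mu_t=0$, except that
\begin{gather*}
\mu_1=-M,\qquad\mu_{t_j+2}=-\frac{M^{2j}w}{1-\epsilon},\\
\mu_{t_j+4}=M^{2j+1}\Big\{\sum_{k\le j}(A_{t_k+1}-A_{t_k+3})-\frac{1-2\epsilon}2\Big\}.
\end{gather*}
These means depend only on the user's own earlier actions.

The outcome of interest in block $j$ is $Y_j=\omega^{j/2}\varrho_jM^{-2j}R_{t_j}$. Take $g=\sum_j2^{t_j}I_jY_j-\theta$, $\Theta=[-1,1]$ and $\ell=1$. The target is the mean of $\sum_jY_j$ under $a^*$, namely
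\begin{equation}\label{eq:target}
\vartheta_s=\frac c{\sqrt N}\sum_{j=1}^Js_j\,\omega^{j/2}.
\end{equation}
We have $\Delta_{t_j}=2^{t_j}I_j(\omega^j\varrho_j)^{1/2}\varepsilon_{t_j}$, and all other $\Delta_t$ vanish. Each sequence $(P_{n,s})_n$ is therefore regular.

Setting all means to zero gives a fixed regular environment. The rewards under $P_{n,s}$ are Gaussian shifts of order $N^{-1/2}$ from it. So the likelihood ratio of the trial has a bounded second moment, which proves contiguity.

\subsection{Behavior of the Algorithm (Lemma~\ref{lem:pattern})}

Define the statistics
\[
U_j=M^{-2j}N^{-1/2}\sum_{i\le N}I_j^{(i)}R_{t_j}^{(i)},\qquad\tau=\min\{j\le J:0<U_j<w\},
\]
with $\min\emptyset=\infty$. Let $\hat\varrho_j$ be the product over $t\le t_j$ of the probabilities that the algorithm assigns to $a_t^*$. Since $p_t$ is common to all users, Chebyshev's inequality gives, for bounded $f$,
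\begin{equation}\label{eq:actions}
\frac1N\sum_{i\le N}(A_t^{(i)}-p_t)f(H_{t-1}^{(i)})=o_P(1).
\end{equation}
The same holds for the first $n$ users. Iterating over time,
\[
\nu_j\triangleq(N\varrho_j)^{-1}\sum_{i\le N}I_j^{(i)}=\hat\varrho_j/\varrho_j+o_P(1).
\]
Given $\F_{t_j-1}$ and the actions at time $t_j$,
\begin{equation}\label{eq:U}
U_j\sim\mathcal N(s_jc\nu_j,\nu_j).
\end{equation}

Call $p_t$ \emph{high} if it equals $1-\epsilon$ and \emph{low} if it equals $\epsilon$. Let $E$ be the event that, in every block $j$:
\begin{enumerate}
\item[(i)] $p_t$ is high at the main times if $\tau<j$, and low otherwise;
\item[(ii)] $p_{t_j+1}$ and $p_{t_j+2}$ are high if $U_j>0$, and low otherwise;
\item[(iii)] $p_{t_j+3}$ and $p_{t_j+4}$ are high if $U_j>w$, and low otherwise.
\end{enumerate}

\begin{lemma}[The Algorithm Detects an Ambiguous Block]\label{lem:pattern}
If $M$ is large enough, then $\liminf_n\PP_{n,s}(E,\ \tau\le J)\ge1-2\eta/3$ for every $s$.
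\end{lemma}

\begin{proof}
By \eqref{eq:actions}, $\mathcal R_t$ is the sum of an $o_P(1)$ term, a martingale with variance at most $T$, and those of the following increments that have occurred by time $t$:
\begin{align*}
\text{time }1:&\quad-M/2,\\
\text{time }t_j:&\quad M^{2j}U_j,\\
\text{time }t_j+2:&\quad-M^{2j}w\,p_{t_j+2}/(1-\epsilon),\\
\text{time }t_j+4:&\quad M^{2j+1}p_{t_j+4}\Big\{\sum_{k\le j}(p_{t_k+1}-p_{t_k+3})-\frac{1-2\epsilon}2\Big\}.
\end{align*}
We have $\epsilon^T-o_P(1)\le\nu_j\le1/\varrho_j$. By \eqref{eq:U} there is thus a constant $b$, not depending on $M$, such that the following event has limiting probability at least $1-\eta/3$. The martingale and the $o_P(1)$ terms are bounded by $b$, the implications in Definition~\ref{def:greedy} hold, and $|U_j|$ and $|U_j-w|$ lie in $[1/b,b]$ for all $j$.

We show by induction on time that this event implies $E$ when $M$ is large. The constants in the $O(1/M)$ terms below depend only on $b$, $T$ and $\epsilon$. In each case the leading term is bounded away from zero, so $|\mathcal R_t|>K$ and its sign determines $p_{t+1}$.
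\begin{itemize}
\item For $1\le t<t_1$, $\mathcal R_t/M=-1/2+O(1/M)$. This gives (i) for block $1$.
\item For $t\in\{t_j,t_j+1\}$, $\mathcal R_t/M^{2j}=U_j+O(1/M)$. This gives (ii).
\item For $t\in\{t_j+2,t_j+3\}$, (ii) shows that $\mathcal R_t/M^{2j}$ equals $U_j-w+O(1/M)$ if $U_j>0$, and is at most $U_j+O(1/M)$ otherwise. This gives (iii).
\item For $j<J$ and $t_j+4\le t<t_{j+1}$, (ii) and (iii) show that
\[
\mathcal R_t/M^{2j+1}=p_{t_j+4}(1-2\epsilon)\big(\#\{k\le j:0<U_k<w\}-\tfrac12\big)+O(1/M).
\]
This gives (i) for block $j+1$.
\end{itemize}
Hence $\liminf_n\PP_{n,s}(E)\ge1-\eta/3$.

Under (ii) and (iii), the probability of following $a^*$ through the four probe times of block $j$ is $(1-\epsilon)^4$ if $0<U_j<w$. Otherwise it is almost surely $\epsilon^2(1-\epsilon)^2$. Together with (i), this shows that on $E$,
\begin{equation}\label{eq:path}
\hat\varrho_j=\varrho_j\quad(j\le\tau),\qquad\hat\varrho_j\ge\omega^{2(j-\tau)}\varrho_j\quad(j>\tau).
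\end{equation}

Let $F_j\in\F_{t_j-1}$ be the event that $\tau\ge j$ and that $p_2,\dots,p_{t_j}$ obey (i)--(iii). On $F_j$ we have $\hat\varrho_j=\varrho_j$, so $\nu_j=1+o_P(1)$. The density of $\mathcal N(\pm c,1)$ is at least $\varphi(c+w)$ on $(0,w)$. By \eqref{eq:U},
\[
\PP_{n,s}(F_j,\ \tau>j)\le\{1-w\varphi(c+w)\}\,\PP_{n,s}(F_j)+o(1).
\]
Since $F_{j+1}\subset F_j\cap\{\tau>j\}$, iteration and \eqref{eq:largeT} give $\limsup_n\PP_{n,s}(E,\ \tau>J)\le\eta/3$.
\end{proof}

\subsection{Completing the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\textbf{The efficient standard error.} A user with $I_j=1$ has $W_{t_j}=2^{-t_j}/\hat\varrho_j$. By the formula for $\Delta_{t_j}$ and \eqref{eq:actions},
\[
\Veff=\sum_{j=1}^J\frac{\omega^j\varrho_j}{\hat\varrho_j^2}\cdot\frac1n\sum_iI_j^{(i)}\big(\varepsilon_{t_j}^{(i)}\big)^2=\sum_{j=1}^J\frac{\omega^j\varrho_j}{\hat\varrho_j}+o_P(1).
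\]
On $E\cap\{\tau\le J\}$, display \eqref{eq:path} therefore gives
\begin{equation}\label{eq:Vsmall}
\Veff\le\sum_{j=1}^J\omega^{\tau-|j-\tau|}+o_P(1)\le\omega^\tau\,\frac{\omega+1}{\omega-1}+o_P(1).
\end{equation}

\textbf{Both signs must be covered.} Let $s^j$ be $s$ with coordinate $j$ reversed. The environments $P_{n,s}$ and $P_{n,s^j}$ differ only in the rewards that enter $U_j$. The likelihood ratio of the whole trial, including the seed and any randomization in $\I_n$, is exactly
\[
\frac{d\PP_{n,s}}{d\PP_{n,s^j}}=\exp(2s_jcU_j).
\]
On $\{\tau=j\}$ this is at most $e^{2cw}=e^{2/c}$.

Let $\bar\PP$ be the joint law when $s$ is uniform on $\{-1,1\}^J$ and the trial is run under $P_{n,s}$. The coverage assumption gives $\bar\PP(\vartheta_s\notin\I_n)\le\alpha+o(1)$. Since $s\mapsto s^j$ is a bijection,
\begin{align*}
\bar\PP(\tau\le J,\ \vartheta_{s^\tau}\notin\I_n)
&=2^{-J}\sum_{j=1}^J\sum_s\PP_{n,s}(\tau=j,\ \vartheta_{s^j}\notin\I_n)\\
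&\le e^{2/c}\,2^{-J}\sum_{j=1}^J\sum_s\PP_{n,s^j}(\tau=j,\ \vartheta_{s^j}\notin\I_n)\\
&\le e^{2/c}\,\bar\PP(\vartheta_s\notin\I_n).
\end{align*}
Combine this with Lemma~\ref{lem:pattern} and \eqref{eq:largeT}. With $\bar\PP$-probability at least $1-2\alpha-\eta-o(1)$, the event $E$ holds, $\tau\le J$, and $\I_n$ contains both $\vartheta_s$ and $\vartheta_{s^\tau}$. On this event, \eqref{eq:target}, \eqref{eq:Vsmall} and $N/n\to1$ give
\[
|\I_n|\ge\frac{2c\,\omega^{\tau/2}}{\sqrt N}\ge\{1-o_P(1)\}\,2c\Big(\frac{\omega-1}{\omega+1}\Big)^{1/2}\se.
\]
By the strict inequality in \eqref{eq:largeT}, the right side is at least $2(2\log T-7\log\log T)^{1/2}\se$ with probability tending to one. The maximum over $s$ is at least the average over $s$, which completes the proof.
\end{proof}

\end{document}
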